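\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section} \allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\mathrm{Tr}\,}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}

\title{On joint tail probabilities of the eigenvalues in Eldan's stochastic localization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study simultaneous deviations of $k$ eigenvalues of the covariance process of an isotropic log-concave measure on $\R^n$. Let $t\le c/\log(en/k)$ and $r\ge2$. The probability that $k$ eigenvalues exceed $r$ together at some time before $t$ is at most $\exp(-c(1/t+k\sqrt r))$. The probability that $k$ eigenvalues are below $1/r$ together is at most $\exp(-c(1/t+k\log r+(k^2r/t)^{1/3}))$. Up to universal constants, the first exponent is optimal when $r\le c/t$ and the second when $k<n$. The extremal examples are truncated cones. The method also gives dimension-free large deviation bounds for the spectrum of $\Cov(X\,|\,Y)$ whenever $(X,Y)$ has a log-concave density.
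\end{abstract}

\noindent\textbf{\small AMS Subject Classification: Primary 52A23; Secondary 60F10, 60H30}

\section{Introduction}

Let $\mu$ be an isotropic log-concave probability measure on $\R^n$, so that its mean is $0$ and its covariance is $\Id$. We use Eldan's stochastic localization \cite{E13} in the form of Lee and Vempala \cite{LV24}. Starting from the density $p_0$ of $\mu$, it evolves by
\[
dp_t(x)=p_t(x)\langle x-a_t,dB_t\rangle,\qquad a_t=\int xp_t(x)\,dx,
\]
with $(B_t)$ a standard Brownian motion. Let $A_t$ be the covariance matrix of $p_t$. For fixed $t>0$, it has the law of $\Cov(X\,|\,X+G/\sqrt t)$, where $X\sim\mu$ and $G$ is an independent standard Gaussian vector; see \cite{KL24}. We list eigenvalues in \emph{decreasing} order, $\lambda_1(M)\ge\dots\ge\lambda_n(M)$, and put $\lambda_{k;t}=\lambda_k(A_t)$.

The solutions of the slicing and thin-shell problems \cite{G24,KL25,KL25B} rest on the fact that few eigenvalues of $A_t$ are large. Klartag and Lehec asked whether $\E\Tr A_t^p\le(Cp)^pn$. Guan \cite{G25} obtained $(Cp)^{2p}n$ and proposed the stronger estimate
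\begin{align}\label{first}
\sum_{k=1}^n\PP(\lambda_{k;t}>2)\le 2ne^{-c/t}.
\end{align}
He observed that (\ref{first}) follows from the Kannan--Lov\'asz--Simonovits (KLS) conjecture, which has since been proved \cite{BKL26,SZ26,BK26}. He left general tails open.

Estimate (\ref{first}) controls the expected number of large eigenvalues. It does not tell whether they become large independently or in groups, or how far they go. For a product measure the eigenvalues are independent, and at small times $k$ of them exceed $2$ with probability at most $e^{-ck/t}$. Our main result shows that general log-concave measures behave differently and identifies the worst case at both ends of the spectrum. Set
\[
R_+=\frac1t+k\sqrt r,\qquad R_-=\frac1t+k\log r+\Big(\frac{k^2r}{t}\Big)^{1/3}.
\]

\begin{theorem}\label{main}
There are universal constants $c_0,c,C>0$ with the following property. Let $1\le k\le n$, $r\ge2$ and $0<t\le c_0/\log(en/k)$. For every isotropic log-concave $\mu$ on $\R^n$,
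\begin{align}
\PP\Big(\max_{s\le t}\lambda_{k;s}\ge r\Big)&\le e^{-cR_+},\label{up}\\
\PP\Big(\min_{s\le t}\lambda_{n+1-k;s}\le 1/r\Big)&\le e^{-cR_-}.\label{down}
\end{align}
If $r\le c_0/t$, some such $\mu$ satisfies $\PP(\lambda_{k;t}\ge r)\ge e^{-CR_+}$. If $k<n$, some such $\mu$ satisfies $\PP(\lambda_{n+1-k;t}\le1/r)\ge e^{-CR_-}$.
\end{theorem}

Thus the costs $1/t$ and $k$ are added, whereas for product measures they are multiplied. In the extremal examples one coordinate makes a long excursion and changes the scale of many others.

For large eigenvalues the restrictions on $t$ and $r$ are necessary up to constants. One always has $A_t\le\Id/t$. If $t\ge C/\log(en/k)$ and $2\le r\le c_0/t$, there are measures with $\PP(\lambda_{k;t}\ge r)\ge1/2$; see the Appendix.

The dependence on $k$ comes from a statement that needs neither isotropy nor a Gaussian observation.

\begin{theorem}\label{general}
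Let $(X,Y)$ have a log-concave density on $\R^n\times\R^m$. Put $A(y)=\Cov(X\,|\,Y=y)$ and let $m_j$ be a median of $\lambda_j(A(Y))$. For $j,k\ge1$ with $j+k-1\le n$ and for $r\ge2$,
\[
\PP\big(\lambda_{j+k-1}(A(Y))\ge r\,m_j\big)\le e^{-ck\sqrt r},\qquad
\PP\big(\lambda_{j}(A(Y))\le m_{j+k-1}/r\big)\le r^{-ck},
\]
where $c>0$ is universal. Both exponents are optimal up to the value of $c$, already for $j=1$ and $n=k$.
\end{theorem}

For example, cut a convex body by parallel affine subspaces of any dimension and pick a section with probability proportional to its volume. Theorem \ref{general} says that the lengths of its axes of inertia are nearly deterministic, with large deviations of speed $k$.

Theorem \ref{main} has two further consequences. Write
\[
b_k(p)=\log\frac{en}{k}+\min\Big\{p,\frac{p^2}{k^2}\Big\}.
\]
Corollary \ref{moments} solves the $p$-moment problem for each eigenvalue separately: for $p\ge1$, the largest possible $L^p$ norm of $\sup_t\lambda_{k;t}$ has order $b_k(p)$. Corollary \ref{mixture} dominates every isotropic log-concave vector, in convex order, by a Gaussian mixture with this spectral profile. That statement contains both Paouris' inequality \cite{P06} and the Eldan--Lehec comparison of norms \cite{EL14} with the factor $\sqrt{\log n}$.

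Earlier estimates for $(A_t)$ concern its extreme eigenvalues at short times \cite{E13,LV24,KL24}, or expectations of traces \cite{G24,G25,KL25B}. The term $1/t$ in our rates is of this kind, and we claim no novelty for it. We include a short proof from Letwin's third moment bound \cite{L26}, using a variant of Guan's test functions. The other terms are, to our knowledge, new. They come from keeping the remainder in the transport proof of Pr\'ekopa's theorem \cite{M97} and combining it with a transport inequality of Cordero-Erausquin \cite{C17}. Eldan and Klartag \cite{EK14} earlier related the Brunn--Minkowski deficit of two bodies to their covariance matrices. Theorem \ref{general} is also close in spirit to the variance bound of Klartag and Kolesnikov \cite{KK15} for the eigenvalues of optimal transport.

Below, $c,C$ are positive universal constants that may vary between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. We write $h$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, $W_2$ for the quadratic Wasserstein distance and $\|\cdot\|_{HS}$ for the Hilbert--Schmidt norm. An inequality between symmetric matrices \emph{on a subspace} refers to their restricted quadratic forms. The vector $G$ is always standard Gaussian and independent of the other data.

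\section{Proofs}

We first collect the results that we use. The covariance process satisfies (see \cite{KL24})
\begin{align}\label{sde}
dA_t=\sum_lH_{l,t}\,dB_{l,t}-A_t^2\,dt,\qquad A_t\le\Id/t,
\end{align}
where $H_{l,t}=\int(x-a_t)_l\,(x-a_t)^{\otimes2}p_t(x)\,dx$. Let $Z$ be isotropic and log-concave in $\R^k$, and put $S_{ijl}=\E Z_iZ_jZ_l$ in any orthonormal basis. Then
\begin{align}
&\textstyle\sum_{j,l}S_{ijl}^2\le8\quad\text{for every }i,\label{third}\\
&h(Z)\ge-Ck,\label{slicing}\\
&\Var f(Z)\le C_P\,\E|\nabla f(Z)|^2\quad\text{for Lipschitz }f,\label{kls}
\end{align}
with $C_P$ universal. The first bound follows from Letwin's inequality $\Var\langle MZ,Z\rangle\le8\|M\|_{HS}^2$ \cite{L26} with $M=(S_{ijl})_{j,l}$. The second follows from the slicing theorem \cite{KL25}. The third is the KLS theorem \cite{BKL26,SZ26,BK26}; see \cite{M26} for a short proof.

For the covariance process of $Z$ one has $\frac d{ds}\E\Tr A_s=-\E\Tr A_s^2\ge-Ck$ by \cite{G24}. Also $\frac d{ds}I(Z;\sqrt sZ+G)=\frac12\E\Tr A_s$ by \cite{GSV05}, and $I(Z;\sqrt sZ+G)\ge h(\sqrt sZ)-h(G)$. With (\ref{slicing}), this gives
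\begin{align}\label{info}
I(Z;\sqrt sZ+G)\ge k\max\Big\{\frac s2-Cs^2,\ \frac12\log s-C\Big\},\qquad s>0.
\end{align}

Finally, let $\pi_0,\pi_1$ be probability densities on $\R^k$ with finite entropies and second moments. Let $T$ be the Brenier map from $\pi_0$ to $\pi_1$, and let $\pi_s$ be the image of $\pi_0$ under $(1-s)\Id+sT$, $0\le s\le 1$. By McCann \cite{M97},
\[
h(\pi_s)=h(\pi_0)+\int\log\det\big((1-s)\Id+sDT\big)\,d\pi_0.
\]
Concavity of $\det^{1/k}$ and convexity of $u\mapsto\log(1-s+se^u)$ then give
\begin{align}\label{mccann}
e^{h(\pi_s)/k}\ge(1-s)e^{h(\pi_0)/k}+se^{h(\pi_1)/k}.
\end{align}

In the next two lemmas $(X,Y)$ has a log-concave density $e^{-W}$, and $Y$ has law $\nu=e^{-U}dy$. The function $U$ is convex by Pr\'ekopa's theorem. We consider only points in the interior of $\{U<\infty\}$ at which $U$ is differentiable; these have full $\nu$-measure. Put
\[
D(y,y')=U(y)-U(y')-\langle\nabla U(y'),y-y'\rangle\ge0,\qquad \psi(\rho)=\rho-1-\log\rho.
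\]
Part (ii) of the following lemma is the inequality of \cite{C17}. We prove it because we need it for the Brenier coupling.

\begin{lemma}\label{prekopa}
(i) Let $X$ take values in $\R^k$ and put $h(y)=h(X\,|\,Y=y)$. Then
\[
D(y,y')\ge k\,\psi\big(e^{(h(y)-h(y'))/k}\big).
\]
(ii) Let $\nu(\Omega)>0$ and let $T$ be the Brenier map from $\nu$ to $\nu(\cdot\,|\,\Omega)$. Then
\[
\E D(T(Y),Y)\le-\log\nu(\Omega).
\]
\end{lemma}

\begin{proof}
(i) Nonnegativity of relative entropy gives $U(y)\le\int W(x,y)\,d\pi(x)-h(\pi)$, with equality when $\pi$ is the conditional law at $y$. Let $\pi_0,\pi_1$ be the conditional laws at $y',y$. Put $y_s=(1-s)y'+sy$ and $\rho=e^{(h(y)-h(y'))/k}$. Test the inequality at $y_s$ with $\pi_s$. Joint convexity of $W$ and (\ref{mccann}) give
\begin{align*}
U(y_s)&\le(1-s)\big(U(y')+h(y')\big)+s\big(U(y)+h(y)\big)-h(\pi_s)\\
&\le(1-s)U(y')+sU(y)+sk\log\rho-k\log(1-s+s\rho).
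\end{align*}
Subtract $U(y')$, divide by $s$ and let $s\downarrow0$.

(ii) Put $Y_s=(1-s)Y+sT(Y)$. The relative entropy of $Y_s$ with respect to $\nu$ is $\E U(Y_s)-h(Y_s)$. It is nonnegative, and equals $0$ at $s=0$ and $-\log\nu(\Omega)$ at $s=1$. By (\ref{mccann}), $h(Y_s)\ge(1-s)h(Y_0)+sh(Y_1)$. Hence
\[
\E\Big[U(Y_1)-U(Y_0)-\frac{U(Y_s)-U(Y_0)}s\Big]\le-\log\nu(\Omega).
\]
The integrand is nonnegative and increases to $D(Y_1,Y_0)$ as $s\downarrow0$.
\end{proof}

The next lemma is the main step. The subspace in it may depend on $y$ and $y'$, so no union bound over subspaces will be needed.

\begin{lemma}\label{key}
Let $A(y)=\Cov(X\,|\,Y=y)$ and $r\ge4/3$. If $A(y)\ge rA(y')$ on a subspace of dimension $k$, then
\[
D(y,y')\ge ck\sqrt r,\qquad D(y',y)\ge ck\log r.
\]
\end{lemma}

\begin{proof}
Choose a matrix $Q$ whose $k$ rows span the subspace, with $QA(y')Q^T=\Id$. Then $M=QA(y)Q^T\ge r\,\Id$. For $\delta\in(0,1)$ put $\tilde X=\sqrt\delta\,QX+G$. The pair $(\tilde X,Y)$ is log-concave and has the same function $U$. Let $\tilde h(y)=h(\tilde X\,|\,Y=y)$.

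Gaussians maximize entropy for a given covariance, so $\tilde h(y')\le h(G)+k\delta/2$. Given $Y=y$, the vector $QX$ is a translate of $M^{1/2}Z$ with $Z$ isotropic and log-concave. By data processing,
\[
\tilde h(y)-h(G)=I(Z;\sqrt\delta M^{1/2}Z+G)\ge I(Z;\sqrt sZ+G)\qquad\text{for }s\le\delta r.
\]
Apply (\ref{info}) with $s=4\delta/3$ and with $s=\delta r$. For $\rho=e^{(\tilde h(y)-\tilde h(y'))/k}$ we obtain
\[
\log\rho\ge\max\Big\{\frac\delta6-C\delta^2,\ \frac12\log(\delta r)-C\Big\}.
\]
Fix a small universal $\delta$. Then $\rho\ge1+c$ and $\rho\ge c\sqrt r$. It follows that $\psi(\rho)\ge c\sqrt r$ and $\psi(1/\rho)\ge c\log r$. Now use Lemma \ref{prekopa}(i) in both directions.
\end{proof}

\begin{proof}[Proof of the bounds in Theorem \ref{general}]
Let $\Omega=\{y:\lambda_{j+k-1}(A(y))\ge rm_j\}$. We may assume $\nu(\Omega)>0$ and take $T$ from Lemma \ref{prekopa}(ii). With probability at least $1/2$ we have $\lambda_j(A(Y))\le m_j$. In that case $A(Y)\le m_j\Id$ on a subspace of dimension $n-j+1$, while $A(T(Y))\ge rm_j\Id$ on a subspace of dimension $j+k-1$. The intersection has dimension at least $k$. By the two lemmas,
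\[
-\log\nu(\Omega)\ge\E D(T(Y),Y)\ge ck\sqrt r/2.
\]
For the second bound take $\Omega=\{y:\lambda_j(A(y))\le m_{j+k-1}/r\}$. On the event $\lambda_{j+k-1}(A(Y))\ge m_{j+k-1}$ we have $A(Y)\ge rA(T(Y))$ on a subspace of dimension $k$. The second inequality of Lemma \ref{key} gives $D(T(Y),Y)\ge ck\log r$ there, and we conclude as before.
\end{proof}

From now on $\mu$ is isotropic and log-concave on $\R^n$. Let $N(M)$ be the number of eigenvalues of $M$ outside $[3/4,5/4]$.

\begin{lemma}\label{count}
For $t>0$ and $1\le k\le n$, we have $\PP(\max_{s\le t}N(A_s)\ge k)\le C(n/k)e^{-c/t}$.
\end{lemma}

\begin{proof}
For $\beta\ge1$ let
\[
f(x)=\log\big(1+e^{\beta(x-5/4)}\big)+\log\big(1+e^{\beta(3/4-x)}\big).
\]
This function is convex with minimum at $1$. For $x>0$ it satisfies
\[
|f'(x)|\le\beta f(x),\qquad f''(x)\le\beta^2f(x),\qquad f''(x)\le C\beta^2/x^2,
\]
and $f(x)\ge x/2$ for $x\ge3$. Put $\Delta(x,y)=(f'(x)-f'(y))/(x-y)$, with $\Delta(x,x)=f''(x)$. By (\ref{sde}) and It\^o's formula, the drift of $\Tr f(A_s)$ is
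\[
\frac12\sum_{i,j,l}\Delta(\lambda_i,\lambda_j)\lambda_i\lambda_j\lambda_lS_{ijl}^2-\sum_if'(\lambda_i)\lambda_i^2.
\]
Here $\lambda_i=\lambda_{i;s}$, and $S$ is the third moment tensor of $A_s^{-1/2}(x-a_s)$ under $p_s$, in an eigenbasis of $A_s$. We claim that
\[
\Delta(x,y)\,xyz\le C\beta^2\big(f(x)+f(y)+f(z)\big),\qquad x,y,z>0.
\]
If $x,y,z\le3$, use $\Delta(x,y)\le\beta^2\max\{f(x),f(y)\}$. Otherwise use $\Delta(x,y)\le C\beta^2/(xy)$ and $z\le2f(\max\{x,y,z\})$. This proves the claim. Moreover $-f'(x)x^2\le\beta f(x)$.

By (\ref{third}) and the symmetry of $S$, the drift is at most $C_1\beta^2\Tr f(A_s)$. So $e^{-C_1\beta^2s}\Tr f(A_s)$ is a nonnegative supermartingale. Since $f(1)\le2e^{-\beta/4}$ and $f\ge\log2$ outside $[3/4,5/4]$, the probability in question is at most $3(n/k)e^{C_1\beta^2t-\beta/4}$. Take $\beta=1/(8C_1t)$. If this is less than $1$, the assertion is trivial for $C$ large.
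\end{proof}

\begin{lemma}\label{persist}
There is a universal $\eta>0$ with the following property. Let $\tau>0$ be a finite stopping time. Let a $k$-dimensional subspace $E$ and a time $\tau'\in[\tau,(1+\eta)\tau]$ be $\mathcal F_\tau$-measurable. With conditional probability at least $1/2$ given $\mathcal F_\tau$, we have $0.9A_\tau\le A_{\tau'}\le1.1A_\tau$ on a subspace of $E$ of dimension at least $k/2$.
\end{lemma}

\begin{proof}
Choose $Q$ with rows spanning $E$ and $QA_\tau Q^T=\Id$. Put $M_s=QA_sQ^T$ for $s\ge\tau$. The eigenvalues $\omega_i$ of $A_s^{1/2}Q^TQA_s^{1/2}$ are those of $M_s$, together with zeros. Write the tensor $S$ of the previous proof in the corresponding eigenbasis. By (\ref{sde}) and (\ref{third}),
\[
\sum_l\|QH_{l,s}Q^T\|_{HS}^2\le\frac1s\sum_{i,j,l}\omega_i\omega_jS_{ijl}^2\le\frac8s\Tr M_s^2.
\]
Also $0\le QA_s^2Q^T\le M_s/s$. So the drift of $F_s=k+\|M_s-\Id\|_{HS}^2$ is at most $(8\Tr M_s^2+2\Tr M_s)/s\le CF_s/s$. Therefore
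\[
\E\big[\|M_{\tau'}-\Id\|_{HS}^2\,\big|\,\mathcal F_\tau\big]\le\big((1+\eta)^C-1\big)k\le k/400
\]
for small $\eta$. With conditional probability at least $1/2$ the squared norm is at most $k/200$. Then at most $k/2$ eigenvalues of $M_{\tau'}$ lie outside $[0.9,1.1]$.
\end{proof}

The last lemma is needed only for the third term of $R_-$. Its proof uses the Hamilton--Jacobi method of Bobkov, Gentil and Ledoux \cite{BGL01}.

\begin{lemma}\label{wass}
Let $\nu$ be the law of $X+G/\sqrt t$ with $X\sim\mu$. If $\nu(\Omega)=e^{-p}$, then
\[
W_2\big(\nu(\cdot\,|\,\Omega),\nu\big)\le C(1+p)+\sqrt{2p/t}.
\]
\end{lemma}

\begin{proof}
We first show that $W_2(\mu',\mu)\le C(1+p)$ for every probability measure $\mu'\le e^p\mu$. For a bounded Lipschitz function $g$ let $u_s(x)=\inf_z\{g(z)+|x-z|^2/(2s)\}$. Then $\partial_su_s=-|\nabla u_s|^2/2$ almost everywhere. Put
\[
b=\int g\,d\mu+4C_P,\qquad \delta(s)=b-\int u_s\,d\mu.
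\]
Suppose that $\mu(u_1>b)\ge1/2$. Then $\Var_\mu u_s\ge\delta(s)^2/2$ for $s\le1$, so (\ref{kls}) gives $\delta'\ge\delta^2/(4C_P)$ on $[0,1]$. Since $\delta(0)=4C_P$, this contradicts $\delta(1)<\infty$.

Thus, for $s\ge1$, the function $w_s=(u_s-b)_+$ vanishes on a set of measure at least $1/2$. With $q=2+p$, another use of (\ref{kls}) yields
\[
\frac d{ds}\int w_s^q\,d\mu=-\frac{2q}{(q+1)^2}\int\big|\nabla w_s^{(q+1)/2}\big|^2d\mu\le-\frac{q}{C_P(q+1)^2}\|w_s\|_{L^q(\mu)}^{q+1}.
\]
Integration over $[1,2]$ gives $\|w_2\|_{L^q(\mu)}\le C_P(q+1)^2$. Hence
\[
\int u_2\,d\mu'-\int g\,d\mu\le4C_P+e^{p/q}C_P(q+1)^2.
\]
By Kantorovich duality the supremum of the left side over $g$ is $W_2^2(\mu',\mu)/4$. This proves the first assertion.

Now let $(X',G')$ have the law of $(X,G)$ conditioned on $X+G/\sqrt t\in\Omega$. The law of $X'$ is at most $e^p\mu$. Couple $X'$ optimally with $X\sim\mu$. Given $(X,X')$, couple the conditional law of $G'$ given $X'$ optimally with a standard Gaussian $G$. Then $G$ is independent of $X$. Talagrand's inequality \cite{T96} and the chain rule for relative entropy give $\E|G-G'|^2\le2p$. The triangle inequality finishes the proof.
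\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The lower bounds are proved in the Appendix. We prove (\ref{up}) and (\ref{down}) in four parts. In the first three we fix $s\in(0,t]$. Let $Y=X+G/\sqrt s$ have law $\nu=e^{-U}dy$, so that $A(Y)$ has the law of $A_s$. Put $k_1=\lceil k/2\rceil$ and
\[
\Omega_+=\{y:\lambda_{k_1}(A(y))\ge0.9r\},\qquad \Omega_-=\{y:\lambda_{n+1-k_1}(A(y))\le1.1/r\}.
\]
Write $\nu(\Omega_\pm)=e^{-p_\pm}$. When bounding $p_\pm$ from below we may assume that it is finite. Let $T_\pm$ be the Brenier map from $\nu$ to $\nu(\cdot\,|\,\Omega_\pm)$.

\medskip\noindent\textbf{1) The term $1/t$.}
If $c_0$ is small enough, Lemma \ref{count} and $s\log(en/k)\le c_0$ give
\begin{align}\label{good}
\PP\big(N(A(Y))\ge k_1/2\big)\le e^{-c/s}\le1/e.
\end{align}
On $\Omega_\pm$ we have $N(A(y))\ge k_1$. Therefore $p_\pm\ge c/s\ge1$.

\medskip\noindent\textbf{2) The terms $k\sqrt r$ and $k\log r$.}
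Consider the event $N(A(Y))<k_1/2$, which has probability at least $1/2$ by (\ref{good}). On it, $\frac34\Id\le A(Y)\le\frac54\Id$ on a subspace of codimension less than $k_1/2$. Intersect this subspace with the span of the $k_1$ extreme eigenvectors of $A(T_\pm(Y))$. We obtain subspaces of dimension at least $k/4$ on which, respectively,
\[
A(T_+(Y))\ge\tfrac{2r}3A(Y),\qquad A(Y)\ge\tfrac{2r}3A(T_-(Y)).
\]
Since $2r/3\ge4/3$, Lemmas \ref{key} and \ref{prekopa}(ii) give
\[
p_+\ge\E D(T_+(Y),Y)\ge ck\sqrt r,\qquad p_-\ge\E D(T_-(Y),Y)\ge ck\log r.
\]
Lemma \ref{key} also gives a stronger bound for the reversed divergence:
\begin{align}\label{reverse}
\E D(Y,T_-(Y))\ge ck\sqrt r.
\end{align}

\medskip\noindent\textbf{3) The term $(k^2r/t)^{1/3}$.}
Differentiation gives $\nabla^2U(y)=s\,\Id-s^2A(y)$, so $0\le\nabla^2U\le s\,\Id$. For such a convex function,
\[
|\nabla U(y)-\nabla U(y')|^2\le2sD(y,y').
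\]
Moreover $D(y',y)\le D(y',y)+D(y,y')=\langle\nabla U(y)-\nabla U(y'),y-y'\rangle$. By the Cauchy--Schwarz inequality, Lemma \ref{prekopa}(ii) and the optimality of $T_-$,
\[
\E D(Y,T_-(Y))\le\sqrt{2sp_-}\;W_2\big(\nu(\cdot\,|\,\Omega_-),\nu\big).
\]
By Lemma \ref{wass} and part 1), the distance is at most $Cp_-$. Comparison with (\ref{reverse}) yields $k\sqrt r\le C\sqrt s\,p_-^{3/2}$. Thus
\[
p_-\ge c(k^2r/s)^{1/3}\ge c(k^2r/t)^{1/3}.
\]

\medskip\noindent\textbf{4) The maximum over time.}
So far we have shown that
\[
p_\pm=p_\pm(s)\ge c\big(1/s+R_\pm-1/t\big),\qquad 0<s\le t.
\]
Let $\tau$ be the first time at which $\lambda_{k;\tau}\ge r$. It is positive by continuity. Put $s_j=t(1+\eta)^{-j}$ for $j\ge0$. Apply Lemma \ref{persist} at time $\tau\wedge t$, with $E$ spanned by the top $k$ eigenvectors and $\tau'$ the least $s_j\ge\tau\wedge t$. On $\{\tau\le t\}$, we have $\lambda_{k_1;\tau'}\ge0.9r$ with conditional probability at least $1/2$. Hence
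\[
\PP(\tau\le t)\le2\sum_{j\ge0}e^{-p_+(s_j)}\le2e^{-c(R_+-1/t)}\sum_{j\ge0}e^{-c(1+\eta)^j/t}\le e^{-cR_+/2},
\]
provided that $c_0$ is small. This is (\ref{up}). The same argument with the bottom $k$ eigenvectors proves (\ref{down}).
\end{proof}

\begin{remark}\rm
We do not determine the rates as $r\downarrow1$. For the $k$ smallest eigenvalues at times much larger than $1/\log(en/k)$, Theorem \ref{general} still bounds deviations from the medians, but we do not determine the medians.
\end{remark}

\begin{corollary}\label{moments}
Let the suprema in $\mu$ run over isotropic log-concave measures on $\R^n$. For $1\le k\le n$ and $p\ge1$,
\[
\sup_\mu\,\sup_{t\ge0}\big(\E\lambda_{k;t}^p\big)^{1/p}\asymp\sup_\mu\Big(\E\sup_{t\ge0}\lambda_{k;t}^p\Big)^{1/p}\asymp b_k(p).
\]
For $n\ge2$, $0<t\le c_0/\log(en)$ and $p\ge1/t$,
\[
\sup_\mu\big(\E\|A_t^{-1}\|_{op}^p\big)^{1/p}\asymp tp^3.
\]
\end{corollary}

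\begin{proof}
An eigenvalue can exceed $r$ only before time $1/r$. So (\ref{up}) gives
\begin{align}\label{alltime}
\PP\Big(\sup_t\lambda_{k;t}>r\Big)\le e^{-c(r+k\sqrt r)},\qquad r\ge C\log(en/k).
\end{align}
Integrating with either term in the exponent gives the upper bound $Cb_k(p)$.

For the lower bound we may assume that $b_k(p)$ is large, since $A_0=\Id$. If $r=\min\{p,p^2/k^2\}\ge2$, use part 1) of the Appendix with $t=c_0/r$. Then $R_+\le Cp$, so $(\E\lambda_{k;t}^p)^{1/p}\ge cr$. If $\log(en/k)$ is large, the product measure described there gives the lower bound $c\log(en/k)$.

For the second assertion, (\ref{down}) with $k=1$ gives $\PP(\|A_t^{-1}\|_{op}\ge r)\le e^{-c(r/t)^{1/3}}$ for $r\ge2$. Integration gives the upper bound. For the lower bound take $r=tp^3\ge2$, for which $R_-\le5p$.
\end{proof}

\begin{corollary}\label{mixture}
Let $X$ be isotropic and log-concave in $\R^n$. There are a random positive semidefinite matrix $\Sigma$ and a random variable $\xi\ge0$ such that $\E e^\xi\le2$, $\lambda_k(\Sigma)\le Cb_k(\xi)$ for all $k$, and
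\[
\E\varphi(X)\le\E\varphi(\Sigma^{1/2}G)\qquad\text{for every convex }\varphi:\R^n\to\R.
\]
\end{corollary}

\begin{proof}
We use the heat flow map of Kim and Milman \cite{KM12}, and bound its derivative through conditional covariances as Mikulincer and Shenfeld \cite{MS21} do for the Brownian transport map. The field $v_s(z)=\E[X\,|\,sX+G=z]$ is smooth on $[0,1]\times\R^n$, since $X$ has exponential moments. Its derivative in $z$ is $s\Cov(X\,|\,sX+G=z)\le\Id/s$. The laws of $sX+G$ solve the continuity equation with this field. So its flow exists on $[0,1]$ and carries the standard Gaussian measure to these laws.

Start the flow at a Gaussian point. Let $J$ be the derivative of the time-one map at that point. Let $\tilde A_t$ be the conditional covariance along the trajectory at $s=\sqrt t$. For each $t$ it has the law of $A_t$. The linearized flow solves $\dot J_s=s\tilde A_{s^2}J_s$. Gronwall's inequality on the $k$-th exterior power gives
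\begin{align}\label{jac}
\log\lambda_k(JJ^T)\le\frac1k\sum_{i\le k}\int_0^1\lambda_i(\tilde A_t)\,dt.
\end{align}

Let $\xi_t$ be the least $p\ge0$ such that $\lambda_i(\tilde A_t)\le C_2b_i(p)$ for all $i$. We have $b_i(p)+i\sqrt{b_i(p)}\ge\max\{p,i\}$. For large $C_2$, (\ref{alltime}) and a union bound over $i$ therefore give $\PP(\xi_t>p)\le e^{-2p}$. Put $\xi=\log\int_0^1e^{\xi_t}dt$. Then $\E e^\xi\le2$ and $\int_0^1(\xi_t-\xi)_+dt\le1$. Since $b_i$ is $2$-Lipschitz,
\[
\int_0^1\lambda_i(\tilde A_t)\,dt\le\int_0^1\min\{C_2b_i(\xi),1/t\}\,dt+2C_2\le\log b_i(\xi)+C.
\]
For $i\le k$ we have $b_i\le(k/i)^2b_k$. So (\ref{jac}) yields $\lambda_k(JJ^T)\le Cb_k(\xi)$.

The Maurey--Pisier inequality \cite{P86} states that $\E\varphi(F(G')-\E F(G'))\le\E\varphi(\frac\pi2DF(G')G)$, for independent standard Gaussians $G,G'$ and a $C^1$ map $F$ with integrable derivative. Apply it to the time-one map. With Jensen's inequality we get
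\[
\E\varphi(X)\le\E\varphi(X+G)\le\E\varphi\big(\tfrac\pi2JG\big).
\]
Take $\Sigma=\frac{\pi^2}4JJ^T$.
\end{proof}

Since $b_k(\xi)\le(1+\xi)\log(en/k)$, every norm satisfies
\[
\E\|X\|\le C\max_{(u_k)}\E\Big\|\sum_{k=1}^n\sqrt{\log(en/k)}\,G_ku_k\Big\|,
\]
where the maximum is over orthonormal bases. This refines the bound $C\sqrt{\log(en)}\,\E\|G\|$ obtained from \cite{EL14} and (\ref{third}). Also $\Tr\Sigma\le C(n+\xi^{3/2})$ and $\|\Sigma\|_{op}\le C(\log(en)+\xi)$. Gaussian concentration then gives Paouris' inequality $(\E|X|^p)^{1/p}\le C(\sqrt n+p)$.

\section{Appendix}

We construct the examples. For Theorem \ref{general}, take the density proportional to $e^{-y}$ on $\{(x,y)\in\R^k\times\R:\|x\|_\infty\le y\}$. Then $A(Y)=Y^2\Id/3$, and $Y$ has the Gamma law with parameter $k+1$. Its median $\bar y$ is at most $k+1$. So
\[
\PP(Y\ge\sqrt r\,\bar y)\ge e^{-(k+1)\sqrt r},\qquad \PP(Y\le\bar y/\sqrt r)\ge\tfrac12r^{-(k+1)/2},
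\]
which proves optimality.

Both examples for Theorem \ref{main} are cones over cubes. They require only $t\le c_0$. Let $Z=(Z_0,\dots,Z_d)$ have density proportional to $e^{\alpha z_0}$ on
\[
\{z:\ z_0\in\mathcal J,\ |z_i|\le\sigma(z_0)\text{ for }1\le i\le d\},
\]
where $\mathcal J$ is an interval and $\sigma$ is affine. Its covariance is diagonal, and in our examples the diagonal entries lie in $[c,C]$. Let $\mu$ be the product of the law of the standardized vector with a standard Gaussian measure on $\R^{n-d-1}$. Up to universal factors, $d+1$ of the eigenvalues of $A_t$ are then those of $\Cov(Z\,|\,y)$, where
\[
y_i=Z_i+G_i/\sqrt{t_i},\qquad t_i=t/\Var Z_i\asymp t.
\]

Put $\phi_i(x)=e^{-t_i(x-y_i)^2/2}$ and $I_i(\sigma)=\int_{-\sigma}^\sigma\phi_i$. Given $y$ and $Z_0$, the other coordinates are independent, with densities $\phi_i/I_i$ on $[-\sigma(Z_0),\sigma(Z_0)]$. Given $y$, the density of $Z_0$ on $\mathcal J$ is proportional to $e^{-V}$, where
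\[
V(z)=\frac{t_0}2(z-y_0)^2-\alpha z-\sum_{i=1}^d\log I_i(\sigma(z)).
\]
We work on events where $|Z_i|\le1$ and $|G_i|\le1$ for $1\le i\le d$. Then $|y_i|\le C/\sqrt t$, so $\phi_i\ge c$ on $[-t^{-1/2},t^{-1/2}]$. With $w=\min\{\sigma,t^{-1/2}\}$, this gives
\begin{align}\label{Ibounds}
cw\le I_i\le2\sigma,\qquad 0\le I_i'\le2,\qquad |I_i''|\le Ctw.
\end{align}
Each $I_i$ is log-concave.

\medskip\noindent\textbf{1) Large eigenvalues.}
Take $d=k-1$, $\mathcal J=[0,\infty)$, $\alpha=-2$ and $\sigma(z)=1+z/k$. The density of $Z_0$ is proportional to a function between $e^{-2z}$ and $e^{-z}$, so the variances lie in $[c,C]$. Let $L=KR_+$, where the large constant $K$ will be chosen last. The event
\[
Z_0\in[L,L+1],\qquad |Z_i|\le1\ \ (1\le i\le d),\qquad |G_i|\le1\ \ (0\le i\le d)
\]
has probability at least $c^ke^{-2L}$. Fix an observation $y$ that arises on it. In the next two paragraphs all probabilities are conditional on $y$ alone, and the constants do not depend on $K$.

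We have $|y_0-L|\le C/t$ and $w\ge1$. By (\ref{Ibounds}),
\[
|V'(z)-t_0(z-y_0)|\le C,\qquad t_0\le V''(z)\le Ct+\frac C{kw^2}.
\]
For large $K$, the minimizer $z_*$ of $V$ therefore satisfies $z_*\ge L/2\ge1/t$. For $z\ge1/t$ we have $kw^2\ge1/t$, so $V''\le Ct$ there. Hence the integrals of $e^{V(z_*)-V}$ over $[z_*,\infty)$ and over $\mathcal J$ both have order $t^{-1/2}$. Thus $\PP(Z_0\ge L/2)\ge c$. Also, the density of $Z_0$ is at most $C\sqrt t$, so $\Var Z_0\ge c/t$.

Given $Z_0$, each other coordinate has density at most $C/w$ and hence variance at least $cw^2$. For $v=(v_0,v')\in\R\times\R^d$ it follows that
\[
\Var\langle v,Z\rangle\ge c|v'|^2\min\{L^2/k^2,1/t\}.
\]
Since $\Cov(Z)\le C\,\Id/t$, we also have $(\Var\langle v,Z\rangle)^{1/2}\ge(c|v_0|-C|v'|)/\sqrt t$. Together these bounds give
\[
\Cov(Z\,|\,y)\ge c\min\{K^2r,1/t\}\,\Id.
\]

For large $K$ and small $c_0$, we conclude that $\PP(\lambda_{k;t}\ge r)\ge e^{-CR_+}$ whenever $2\le r\le c_0/t$.

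Now take the product of $n$ copies of the one-dimensional example ($k=1$). For $2\le r\le c_0/t$, the diagonal entries of $A_t$ are independent, and each is at least $r$ with probability at least $e^{-C/t}$. A binomial variable with mean at least $k$ is at least $k$ with probability at least $1/2$. So $\PP(\lambda_{k;t}\ge r)\ge1/2$ once $t\log(en/k)$ exceeds a universal constant.

\medskip\noindent\textbf{2) Small eigenvalues.}
Let $k<n$ and $\ell=2R_-\ge\max\{k,2\}$. Take $d=k$, $\mathcal J=[0,\ell]$, $\alpha=1$ and $\sigma(z)=z/\ell$. The density of $\ell-Z_0$ is proportional to $e^{-x}(1-x/\ell)^k$. This function is at most $e^{-x}$, and at least $e^{-3}$ on $[0,1]$, so the variances again lie in $[c,C]$.

Now $w=\sigma\le1$ and $I_i'\ge c$. For small $c_0$, (\ref{Ibounds}) gives
\begin{align}\label{V}
V'(z)\ge t_0(z-y_0)-1-C_3k/z,\qquad V''(z)\ge ck/z^2.
\end{align}
Put $u=\ell/(K\sqrt r)$ with $K$ large. Consider the event
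\[
Z_0\le u,\qquad \sqrt{t_0}\,G_0\le-1-(C_3+1)k/u,\qquad |G_i|\le1\ \ (1\le i\le k).
\]
Its probability is at least
\[
e^{-\ell}(K\sqrt r)^{-(k+1)}\exp\Big(-\frac Ct-\frac{CK^2k^2r}{t\ell^2}\Big)c^k\ge e^{-CK^2R_-},
\]
because $k^2r/t\le\ell^3$. Fix an observation $y$ that arises on this event, and again condition on $y$ alone. By (\ref{V}), $V'\ge1/u$ on $[u,\ell]$. Hence $\E Z_0^2\le5u^2$.

The conditional mean of $Z_i$ given $Z_0$ is $e_i(Z_0/\ell)$, where $e_i(\sigma)=I_i(\sigma)^{-1}\int_{-\sigma}^\sigma x\phi_i(x)\,dx$. Differentiation gives $|e_i'|\le3\sigma/I_i\le C$. So for a unit vector $v\in\R^k$, the function $z\mapsto\sum_iv_ie_i(z/\ell)$ is $C\sqrt k/\ell$-Lipschitz. The law of total variance, the one-dimensional Brascamp--Lieb inequality and (\ref{V}) give
\[
\Var\sum_{i=1}^kv_iZ_i\le\frac{\E Z_0^2}{\ell^2}+\frac{Ck}{\ell^2}\,\E\frac1{V''(Z_0)}\le\frac{Cu^2}{\ell^2}=\frac C{K^2r}.
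\]
Choosing $K$ large proves that $\PP(\lambda_{n+1-k;t}\le1/r)\ge e^{-CR_-}$. \qed

\end{document}
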